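\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\St}{\mathbb S}
\newcommand{\lam}{\lambda}
\newcommand{\Lam}{\Lambda}
\newcommand{\ep}{\epsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{re}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\nrm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\wt}{\widetilde}

\title{Eigenvalue embedding for structured matrix polynomials of any degree: uniform bounds, passivity and low rank updates}
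\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent{\bf Abstract.}
The structure-preserving eigenvalue embedding problem (SEEP) asks for a structured perturbation that replaces some eigenvalues of a matrix polynomial and leaves the others in place. Allowing eigenvectors to change, we solve it for regular symmetric, Hermitian, $\star$-even and $\star$-odd polynomials of any degree $d$. The targets must respect the eigenvalue pairing and keep the symmetries of the eigenvalues they replace; for instance, a real eigenvalue of a Hermitian polynomial has a real target. The leading coefficient is not perturbed. Displacements of size at most $\delta$ cost a relative perturbation of at most $e^{2d(1+\log d)\delta}-1$, whatever the matrix size, the multiplicities, the gaps and the condition numbers. The order $d\log d$ is optimal for symmetric and Hermitian polynomials. For real symmetric quadratics with positive definite mass, the damping increment can be taken positive semi-definite when no real part increases. For these quadratics we also determine exactly which spectra without real eigenvalues can be reached by changing the stiffness, with or without added damping. Finally, for real symmetric and Hermitian polynomials with positive definite leading coefficient, and under a nondegeneracy assumption on the Ritz values, we characterize when the SEEP can be solved from the action of the coefficients on the known eigenvectors, and we give a low rank solution in closed form.

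\medskip\noindent{\bf Keywords.} Eigenvalue embedding problem, model updating, invariant pair, Brauer's theorem, unitarily invariant norm, majorization

\medskip\noindent{\bf AMS subject classifications.} 15A22, 15A42, 65F18, 93B55}

\section{Introduction}

In this paper we study how far a structured matrix polynomial has to be perturbed in order to move some of its eigenvalues to prescribed places while all other eigenvalues stay fixed. Finding such a perturbation is the \emph{structure-preserving eigenvalue embedding problem} (SEEP) \cite{GA}. It comes from finite element model updating, where a few computed eigenvalues are replaced by measured ones. An update is of use there only if it is small when the correction is small, and if the updated matrices still describe a physical system.

Let $\K\in\{\R,\C\}$ and $\star\in\{*,T\}$, with $\star=T$ if $\K=\R$. Let $\ep_1,\ep_2\in\{1,-1\}$ and $d\ge1$. The polynomial $P(\lam)=\sum_{j=0}^d\lam^jA_j\in\K^{n\times n}[\lam]$ has \emph{$(\star,\ep_1,\ep_2)$-structure} if
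\[
A_j^\star=\ep_1A_j\quad(j\text{ even}),\qquad A_j^\star=\ep_2A_j\quad(j\text{ odd}).
\]
We treat the six structures of \cite{GA}. For each of them the eigenvalues, counted with multiplicity, are invariant under a group $\Gamma$ of maps of the plane.
\begin{center}
\begin{tabular}{l|l|l|l}
name & $(\star,\ep_1,\ep_2)$ & $\Gamma$-orbit of $\lam$, $\K=\C$ & $\Gamma$-orbit of $\lam$, $\K=\R$\\ \hline
symmetric & $(T,1,1)$ & $\lam$ & $\lam,\overline\lam$\\
Hermitian & $(*,1,1)$ & $\lam,\overline\lam$ & \\
$T$-even, $T$-odd & $(T,1,-1)$, $(T,-1,1)$ & $\pm\lam$ & $\pm\lam,\pm\overline\lam$\\
$*$-even, $*$-odd & $(*,1,-1)$, $(*,-1,1)$ & $\lam,-\overline\lam$ &
\end{tabular}
\end{center}
We fix $\K$ and a structure, and write $\St$ for the real vector space of such polynomials of degree at most $d$. The problem is the following.

\medskip
\textbf{(P) (SEEP with a bound)} Let $P\in\St$ be regular, with finite eigenvalues $\lam_1,\dots,\lam_N$. Let $\mu_1,\dots,\mu_N$ be targets, where $\mu_j=\lam_j$ for the eigenvalues that are to stay. Find $\triangle P\in\St$ such that $P_\triangle=P+\triangle P$ has the finite eigenvalues $\mu_1,\dots,\mu_N$, and bound $\triangle P$ in terms of the displacements $\mu_j-\lam_j$.

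\medskip
Without structure, eigenvalues are replaced by the shifts of Brauer \cite{Brauer} and Rado, which Bini and Meini \cite{BM} extended to matrix polynomials. For a single unstructured matrix the bound is also immediate: one changes the diagonal of a Schur form. For structured quadratics, explicit updates were found in \cite{CDLW,CCL,KD,MD}, and definiteness of the updated mass and stiffness was studied in \cite{CCL}. Ganai and Adhikari \cite{GA} gave one formula for all six structures. Related results are known for pencils \cite{ADGK}, Jordan and Lie algebras \cite{GA2}, symplectic matrices \cite{Sal} and palindromic quadratics \cite{ZWM}.

The formula of \cite{GA} keeps the fixed eigenvectors as well as the fixed eigenvalues. In exchange it alters the mass matrix and requires an auxiliary matrix to be invertible, and it can make the mass indefinite for an arbitrarily small displacement (Example \ref{ex:1}). It is also tied to degree two. The spectral decomposition of Zhao, Yuan and Liu \cite{ZYL} indicates why: the eigendata of a structured polynomial satisfy $d-1$ orthogonality relations, and only the first of them does not involve the eigenvalues. In this paper only the eigenvalues are required to stay, as in the definition of the SEEP in \cite{GA}. The eigenvectors may move.

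Our contributions are as follows.
\begin{enumerate}
\item We solve \textbf{(P)} for every regular $P\in\St$ and all \emph{admissible} targets (Definition \ref{def:adm}). These respect the pairing and keep the symmetries of each eigenvalue, and they include all the targets considered in \cite[Section 4]{GA}. The update leaves $A_d$ unchanged and satisfies
\[
\|\triangle P\|_\infty\le\big(e^{2d(1+\log d)\delta}-1\big)\|P\|_\infty,\qquad\delta=\max_j|\mu_j-\lam_j|,
\]
with a corresponding bound in every unitarily invariant norm (Theorem \ref{thm:main}). The order $d\log d$ cannot be improved for symmetric or Hermitian polynomials (Proposition \ref{prop:sharp}).
\item For real symmetric or Hermitian $\lam^2M+\lam D+K$ with $M,K>0$ and $D\ge0$, all nonzero admissible targets with $\re\mu_j\le\re\lam_j$ are reached with $\triangle M=0$, $\triangle D\ge0$ and $K+\triangle K>0$ (Theorem \ref{thm:passive}). In the real symmetric case, majorization describes exactly the spectra without real eigenvalues that can be reached with $\triangle M=0$ and either $\triangle D=0$ or $\triangle D\ge0$ (Theorem \ref{thm:horn}).
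\item For real symmetric or Hermitian $P$ with $A_d>0$ and nondegenerate Ritz data, we decide exactly when $p$ eigenvalues can be replaced if the lower coefficients are known only through their action on the $p$ eigenvectors. The solution is then explicit, and its coefficients have rank at most $dp$ (Theorem \ref{thm:lowrank}).
\end{enumerate}

The construction behind the first result starts from the shift of \cite{BM}, which multiplies $P$ on the right by a rational matrix. In \cite{BM} palindromic structure is kept by shifting an eigenvalue from the right and its partner from the left. A simple eigenvalue that is its own partner cannot be treated in this way, and in a symmetric polynomial every eigenvalue is its own partner. We let each side perform half of an infinitesimal shift, and then integrate.

The paper is arranged as follows. Section 2 contains the estimate for an infinitesimal shift. Section 3 solves Problem \textbf{(P)}. Section 4 treats damped systems and low rank updates, and Section 5 gives two examples.

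\medskip
\textbf{Notation.} We write $\|\cdot\|$ for the spectral norm and $\nrm{\cdot}$ for any unitarily invariant norm. The latter is a symmetric gauge function of the singular values, so it applies to matrices of all sizes. We put $\|P\|_\infty=\max_{|z|=1}\|P(z)\|$ and $\nrm{P}_\infty=\max_{|z|=1}\nrm{P(z)}$; these bound the norm of every coefficient of $P$. For a scalar, $\lam^*=\overline\lam$ and $\lam^T=\lam$. For a meromorphic matrix function $F$ we put
\[
F^\sharp(\lam)=F(\ep_1\ep_2\lam^\star)^\star,\qquad \overline F(\lam)=\overline{F(\overline\lam)}.
\]
Then $(FG)^\sharp=G^\sharp F^\sharp$, and the structure of $P$ reads $P^\sharp=\ep_1P$. Both operations preserve $\nrm{\cdot}_\infty$. Inequalities between Hermitian matrices refer to the semi-definite order.

\section{Invariant pairs and infinitesimal shifts}

Throughout, $P$ is regular, that is, $\det P\not\equiv0$. The coefficient $A_d$ may be singular.

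\subsection{Admissible targets}

We call $\R$ a \emph{mirror line} if $\Gamma$ contains $\lam\mapsto\overline\lam$, and we call $\ii\R$ a mirror line if $\Gamma$ contains $\lam\mapsto-\overline\lam$.

\begin{definition}\label{def:adm}
Let $\lam_1,\dots,\lam_N$ be the finite eigenvalues of $P\in\St$, repeated according to algebraic multiplicity. The targets $\mu_1,\dots,\mu_N\in\C$ are admissible if
\begin{itemize}
\item[(A1)] every $\gamma\in\Gamma$ permutes the list of pairs $(\lam_j,\mu_j)$;
\item[(A2)] $\gamma\lam_j=\lam_j$ implies $\gamma\mu_j=\mu_j$, for all $\gamma\in\Gamma$ and all $j$;
\item[(A3)] no mirror line strictly separates $\lam_j$ from $\mu_j$.
\end{itemize}
\end{definition}

Condition (A3) concerns only the labelling. Reflecting the offending $\mu_j$ in the line permutes the targets, preserves (A1) and (A2), and shortens the displacements. Condition (A2) keeps eigenvalues on their mirror lines, and it keeps a zero eigenvalue of a $T$-even or $T$-odd polynomial at zero. It cannot be omitted from a bound of the kind we seek, since a simple eigenvalue fixed by $\gamma$ remains fixed by $\gamma$ under all small perturbations in $\St$.

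\subsection{A bounded infinitesimal shift}

Let $\lam_1,\dots,\lam_p$ be distinct simple finite eigenvalues of $P$, with eigenvectors $x_1,\dots,x_p$. The stacked vectors $(x_i;\lam_ix_i;\dots;\lam_i^{d-1}x_i)\in\C^{dn}$ are eigenvectors of the regular companion pencil for distinct eigenvalues, so they are linearly independent. Let $\widehat XR$ be the thin QR factorization of the matrix they form, and put
\[
X=[x_1\ \cdots\ x_p]R^{-1},\qquad\Lam=R\diag(\lam_1,\dots,\lam_p)R^{-1},\qquad X_m=X\Lam^m.
\]
The blocks of $\widehat X$ are $X_0,\dots,X_{d-1}$. The matrix $\Lam$ is upper triangular with diagonal $\lam_1,\dots,\lam_p$, and
\begin{equation}\label{eq:pair}
\sum_{i=0}^dA_iX\Lam^i=0,\qquad\sum_{m=0}^{d-1}X_m^*X_m=I_p.
\end{equation}
Thus $(X,\Lam)$ is an invariant pair, normalized as in \cite{BK}. For $V=\diag(v_1,\dots,v_p)$ define
\begin{equation}\label{eq:G}
G(\lam)=\sum_{j=0}^{d-1}X_j(\lam I-\Lam)^{-1}VX_j^*,\qquad\kappa_d=2d(1+\log d).
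\end{equation}
Rescaling the eigenvectors replaces $(X,\Lam)$ by $(X\Theta,\Theta^*\Lam\Theta)$ with $\Theta$ diagonal and unitary, and this does not change $G$. Simple eigenpairs depend smoothly on $P$, and hence so does $G$.

\begin{proposition}\label{prop:G}
The function $G$ has the following properties.
\begin{itemize}
\item[(a)] $\tr G(\lam)=\sum_{i=1}^pv_i/(\lam-\lam_i)$, and $\lam G(\lam)\to\sum_jX_jVX_j^*$ as $\lam\to\infty$.
\item[(b)] $PG$ is a polynomial of degree at most $d-1$, and $\nrm{PG}_\infty\le\kappa_d\|P\|_\infty\nrm V$.
\end{itemize}
\end{proposition}

\begin{proof}
By \eqref{eq:pair}, $\tr G(\lam)=\tr\big((\lam I-\Lam)^{-1}V\big)$. As $\Lam$ is triangular, (a) follows.

Put $T_m(\lam)=\sum_{i>m}\lam^iA_i$. The first relation in \eqref{eq:pair} gives
\[
P(\lam)X(\lam I-\Lam)^{-1}=\sum_iA_iX(\lam^iI-\Lam^i)(\lam I-\Lam)^{-1}=\sum_{m=0}^{d-1}\lam^{-m-1}T_m(\lam)X_m,
\]
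which is a polynomial. Also
\[
X_j(\lam I-\Lam)^{-1}=\lam^jX(\lam I-\Lam)^{-1}-\sum_{m<j}\lam^{j-1-m}X_m.
\]
Hence $PG$ is a polynomial, and its degree is at most $d-1$ because $G(\infty)=0$. Let $Y=\widehat XV\widehat X^*$, with blocks $Y_{mj}=X_mVX_j^*$. Then $\nrm Y=\nrm V$ and
\begin{equation}\label{eq:PG}
\lam P(\lam)G(\lam)=\sum_{m,j=0}^{d-1}\lam^{j-m}T_m(\lam)Y_{mj}-P(\lam)\sum_{m<j}\lam^{j-m}Y_{mj}.
\end{equation}

We use the usual estimate for partial Fourier sums. Let $f$ be a trigonometric polynomial with values in a normed space. A sum of at most $d$ consecutive terms of $f$ is the convolution of $f$ with a kernel of modulus at most $\min(d,\pi/|\theta|)$ on $[-\pi,\pi]$. This majorant has mean $1+\log d$. So the maximum norm of such a sum is at most $1+\log d$ times that of $f$. In particular, $\|T_m\|_\infty\le(1+\log d)\|P\|_\infty$.

Let $|z|=1$ and $E(z)=(I;zI;\dots;z^{d-1}I)$, so that $\|E(z)\|=\sqrt d$. At $\lam=z$ the first sum in \eqref{eq:PG} equals
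\[
\big[\,T_0(z)\ \ z^{-1}T_1(z)\ \cdots\ z^{1-d}T_{d-1}(z)\,\big]\,Y\,E(z).
\]
Its norm is at most $d(1+\log d)\|P\|_\infty\nrm V$. The second sum consists of the terms with frequencies $1,\dots,d-1$ of $f(z)=E(z)^*YE(z)$, and $\nrm{f(z)}\le d\nrm V$. So the second term of \eqref{eq:PG} obeys the same bound as the first. This proves (b).
\end{proof}

Neither $R^{-1}$ nor the resolvent of $\Lam$ occurs on the right of \eqref{eq:PG}. This is why the bounds below contain no condition number.

\section{Moving eigenvalues under structured perturbations}

We first move simple eigenvalues along paths that do not collide. The general case is then obtained by approximation.

\subsection{Simple eigenvalues}

With $G$ as in \eqref{eq:G}, put $H=-G/2$ if $\K=\C$ and $H=-(G+\overline G)/4$ if $\K=\R$. We consider the differential equation
\begin{equation}\label{eq:flow}
\dot P_t=P_tH_t+H_t^\sharp P_t,\qquad P_0=P,
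\end{equation}
in which $V$ is fixed and $H_t$ is formed from the $p$ moving eigenpairs of $P_t$.

\begin{proposition}\label{prop:flow}
Let $\lam_1,\dots,\lam_p$ be simple finite eigenvalues of $P\in\St$, and suppose that $\Gamma$ permutes the pairs $(\lam_j,\mu_j)$, $j\le p$. Put $v_j=\mu_j-\lam_j$, $V=\diag(v_j)$ and $\delta=\|V\|>0$. Assume that for $0\le t<1$ the points $\lam_j+tv_j$ differ from each other and from the remaining eigenvalues of $P$. Then \eqref{eq:flow} has a solution in $\St$ on $[0,1)$, which extends continuously to $t=1$. It satisfies $\deg(P_t-P)\le d-1$ and
\begin{gather}
\det P_t(\lam)=\det P(\lam)\prod_{j=1}^p\frac{\lam-\lam_j-tv_j}{\lam-\lam_j},\label{eq:det}\\
\|P_t\|_\infty\le e^{\kappa_d\delta t}\|P\|_\infty,\qquad
\nrm{P_1-P}_\infty\le\frac{e^{\kappa_d\delta}-1}{\delta}\,\|P\|_\infty\nrm V.\label{eq:gronwall}
\end{gather}
\end{proposition}

\begin{proof}
Every $Q\in\St$ near $P$ has simple eigenvalues $\zeta_j$ near $\lam_j$, and we form $G$ and $H$ from them. By Proposition \ref{prop:G}, $QH$ is a polynomial over $\K$ of degree at most $d-1$. Since $H^\sharp Q=\ep_1(QH)^\sharp$, the map $Q\mapsto QH+H^\sharp Q$ is a smooth vector field on a neighbourhood of $P$ in $\St$. So a local solution exists, and
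\begin{equation}\label{eq:speed}
\nrm{\dot P_t}_\infty\le2\nrm{P_tH_t}_\infty\le\kappa_d\|P_t\|_\infty\nrm V.
\end{equation}

The spectrum of $P_t$ is $\Gamma$-invariant, so $\Gamma$ permutes the pairs $(\zeta_j,v_j)$. Therefore $r(\lam)=\sum_jv_j/(\lam-\zeta_j)$ satisfies $r^\sharp=r$, and also $\overline r=r$ if $\K=\R$. Jacobi's formula and Proposition \ref{prop:G}(a) give
\begin{equation}\label{eq:jacobi}
\partial_t\det P_t=\tr(H_t+H_t^\sharp)\det P_t=-r\det P_t.
\end{equation}
At $\lam=\zeta_j$ this reads $\partial_t\det P_t=-v_j\,\partial_\lam\det P_t$. Hence $\dot\zeta_j=v_j$, and integration of \eqref{eq:jacobi} yields \eqref{eq:det}.

By \eqref{eq:speed} for the spectral norm and Gronwall's lemma, $\|P_t\|_\infty\le e^{\kappa_d\delta t}\|P\|_\infty$. So $\dot P_t$ is bounded, and $P_t$ has a limit at the right end $t_0\le1$ of any interval of existence. The limit satisfies \eqref{eq:det}. If $t_0<1$, the limit is regular and the points $\lam_j+t_0v_j$ are simple eigenvalues of it, so the solution continues. Integrating \eqref{eq:speed} over $[0,1]$ completes the proof.
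\end{proof}

\begin{remark}
Equation \eqref{eq:flow} makes no use of the fixed eigenpairs. For a real symmetric quadratic $\lam^2M+\lam D+K$, formula \eqref{eq:PG} turns it into
\[
\dot M=0,\qquad\dot D=-\operatorname{sym}\re\big(M(Y_{00}+Y_{11})\big),\qquad\dot K=-\operatorname{sym}\re\big(DY_{00}+MY_{10}-KY_{01}\big),
\]
where $\operatorname{sym}A=(A+A^T)/2$ and the real part is taken entrywise.
\end{remark}

\subsection{Arbitrary eigenvalues}

A generic perturbation makes all eigenvalues simple, but it may push a multiple eigenvalue off its mirror line. The uniform bound \eqref{eq:gronwall} lets us repair this at small cost.

\begin{lemma}\label{lem:split}
Every regular $P\in\St$ is the limit of a sequence of regular $P'\in\St$ with simple finite eigenvalues and the following property. Let $\lam_0$ be an eigenvalue of $P$ on a mirror line, with $\lam_0\ne0$ if $P$ is $T$-even or $T$-odd. Then the eigenvalues of $P'$ that tend to $\lam_0$ lie on that line.
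\end{lemma}

\begin{proof}
Regard $\det Q$, for $Q\in\St$, as a binary form of degree $dn$. Its discriminant is a polynomial function on $\St$, and it does not vanish identically. For symmetric polynomials and for $\star=*$, a diagonal $Q$ shows this. For $T$-even and $T$-odd polynomials take a direct sum of blocks
\[
\begin{bmatrix}0&\ep_1q(-\lam)\\q(\lam)&0\end{bmatrix}
\]
with generic real $q$ of degree $d$. If $n$ is odd, add a generic real scalar block $s$ of degree $d$ or $d-1$ with $s(-\lam)=\ep_1s(\lam)$. Hence the regular polynomials with simple finite eigenvalues are dense in $\St$.

Take disjoint open discs of small radius $\eta$ about the distinct finite eigenvalues of $P$. We may assume that a disc meets a mirror line only if its centre lies on that line. Choose $P'$ with simple finite eigenvalues, with $\|P'-P\|_\infty<\eta$, and with as many eigenvalues in each disc as $P$ has.

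Suppose that the disc about a point $\lam_0$ as in the statement contains an eigenvalue $\zeta$ of $P'$ off the mirror line $\ell$ through $\lam_0$. Choose $\xi\in\ell$ in the disc so that the segment $[\zeta,\xi]$ contains no other eigenvalue. Apply Proposition \ref{prop:flow} to the $\Gamma$-orbit of the pair $(\zeta,\xi)$. We obtain $P''\in\St$ within $O(\eta)$ of $P'$, and $\xi$ is a double root of $\det P''$.

The values $Q(\xi)$, $Q\in\St$, fill the space of all real, all real symmetric, all Hermitian or all skew-Hermitian matrices, according to the case. (For real $T$-even and $T$-odd polynomials this uses $\xi\ne0$ and the coefficients $A_0,A_1$.) After multiplication by a fixed constant, $\det Q$ is real on $\ell$ for all $Q\in\St$. In each of the four spaces a singular matrix is a limit of matrices on which this real determinant has either prescribed sign. So there is $Q\in\St$, arbitrarily near $P''$ and with simple finite eigenvalues, for which the sign of $\det Q(\xi)$ is opposite to the sign of $\det P''$ on $\ell$ on both sides of $\xi$. By the intermediate value theorem, both eigenvalues of $Q$ near $\xi$ lie on $\ell$. The same holds near $-\xi$ when $\Gamma$ contains $\lam\mapsto-\lam$.

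Simple eigenvalues on mirror lines stay on them under this last perturbation. So the step has lowered the number of misplaced eigenvalues and has kept the count in each disc. After at most $dn$ steps none is left, and the total change is $O(\eta)$. Now let $\eta\to0$.
\end{proof}

We can now solve Problem \textbf{(P)}.

\begin{theorem}\label{thm:main}
Let $P\in\St$ be regular, with finite eigenvalues $\lam_1,\dots,\lam_N$ and admissible targets $\mu_1,\dots,\mu_N$. Put $V=\diag(\mu_j-\lam_j)$ and suppose $\delta=\|V\|>0$. Let $L$ be the union of the segments $[\lam_j,\mu_j]$ with $\mu_j\ne\lam_j$. Then there is $\triangle P\in\St$ of degree at most $d-1$ such that $P_\triangle=P+\triangle P$ has the following properties.
\begin{itemize}
\item[(a)] $\det P_\triangle(\lam)=\det P(\lam)\prod_j(\lam-\mu_j)/(\lam-\lam_j)$.
\item[(b)] For every unitarily invariant norm, with $\kappa_d=2d(1+\log d)$,
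\[
\nrm{\triangle P}_\infty\le\frac{e^{\kappa_d\delta}-1}{\delta}\,\|P\|_\infty\,\nrm V.
\]
\item[(c)] $P_\triangle=B^\sharp PB$ outside $L$, where $B$ is holomorphic and invertible on $(\C\cup\{\infty\})\setminus L$, $B(\infty)=I$, and $\overline B=B$ if $\K=\R$.
\item[(d)] If $P$ is Hermitian or real symmetric and $A_d=I$, then the coefficient of $\lam^{d-1}$ in $\triangle P$ satisfies
\[
-d\,\delta_+I\le\triangle A_{d-1}\le d\,\delta_-I,\qquad\delta_\pm=\max_j\max\{0,\pm\re(\mu_j-\lam_j)\}.
\]
\end{itemize}
\end{theorem}

By (c), every eigenvalue outside $L$, including $\infty$, keeps its partial multiplicities. An eigenvector $x$ at a finite $\lam_0\notin L$ becomes $B(\lam_0)^{-1}x$.

\begin{proof}
Let $P'$ run through the sequence of Lemma \ref{lem:split}; all limits are taken along it. The polynomial $P'$ has eigenvalues $\lam_j'\to\lam_j$, $j\le N$. Any other finite eigenvalues tend to $\infty$ and will not be moved.

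\emph{Step 1: choice of paths.} We label the $\lam_j'$ so that $\Gamma$ permutes the triples $(\lam_j,\lam_j',\mu_j)$. To do so, label arbitrarily near one eigenvalue in each $\Gamma$-orbit and transport the labels by $\Gamma$. This is consistent, because a map that fixes $\lam_j$ fixes $\lam_j'$ by Lemma \ref{lem:split} and fixes $\mu_j$ by (A2). The exception is $\lam_j=0$ in the $T$-even and $T$-odd cases. There $\mu_j=0$, and any labelling will do.

Partition $\C$ according to the stabilizer in $\Gamma$, and call the connected components of the parts \emph{cells}. A two-dimensional cell is convex or is the punctured plane. A one-dimensional cell is a line or an open half-line. If $\mu_j\ne\lam_j$, then $\lam_j'$ eventually lies in the cell of $\lam_j$, and $\mu_j$ lies in the closure of that cell by (A2) and (A3).

We choose targets $\mu_j'\to\mu_j$ compatibly with $\Gamma$. If $\mu_j=\lam_j$, put $\mu_j'=\lam_j'$. If $\mu_j\ne\lam_j$ and the cell is one-dimensional, put $\mu_j'=\mu_j$. In the remaining case choose $\mu_j'$ in the cell, one orbit of indices at a time, so that the straight path from $\lam_j'$ stays in the cell and collides with no path already chosen. This is possible for the following reasons. A collision with path $i$ forces $\mu_j'-\mu_i'\in\R(\lam_j'-\lam_i')$, and passing through $0$ forces $\mu_j'\in\R\lam_j'$, so only finitely many lines are excluded. Two paths in one orbit could collide only at a point with nontrivial stabilizer.

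In each one-dimensional cell we now reassign the targets of all the $\lam_j'$ in that cell so that they occur in the same order as the $\lam_j'$. This is compatible with $\Gamma$ and removes all collisions for $t<1$. For real vectors, $y^\downarrow-x^\downarrow$ is majorized by $y-x$ (the diagonal case of Lidskii's theorem \cite[Chapter III]{Bhatia}). So the reassignment increases no symmetric gauge function of the displacements, and it does not increase the largest displacement in either direction. It also adds no points to the union of the nondegenerate segments. Indeed, at an interior point of a new segment the numbers of starting points and of targets on one side differ, so some old segment covers that point.

Let $V'$ be the diagonal matrix of the final displacements, and let $L'$ be the union of the final nondegenerate segments. Then $\limsup\nrm{V'}\le\nrm V$ for every unitarily invariant norm, and $L'$ eventually lies in any given neighbourhood of $L$.

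\emph{Step 2: proof of (a) and (b).} Apply Proposition \ref{prop:flow} to $P'$ and those of its eigenvalues that move. The endpoints $P_1'$ are bounded, so a subsequence converges to some $P_\triangle\in\St$, and $\deg(P_\triangle-P)\le d-1$. Passing to the limit in \eqref{eq:det} and \eqref{eq:gronwall} gives (a) and (b). Here we use that $(e^{\kappa_d\delta}-1)/\delta$ increases with $\delta$.

\emph{Step 3: proof of (c).} The functions $H_t'$ in \eqref{eq:flow} are holomorphic outside $L'$ and vanish at $\infty$. The polynomials $P_t'$ and $P_t'H_t'$ are bounded, uniformly in $t$ and along the sequence. By \eqref{eq:det}, $|\det P_t'|$ is eventually bounded below, uniformly in $t$, on each compact subset of $\C$ that avoids $L$ and the eigenvalues of $P$. So $H_t'=(P_t')^{-1}(P_t'H_t')$ is uniformly bounded there. By the maximum principle the same is true on each compact subset of $\Omega=(\C\cup\{\infty\})\setminus L$.

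Solve $\dot B_t=B_tH_t'$ with $B_0=I$. Then $B_t$ extends to $t=1$. The functions $B_1$ and $B_1^{-1}$ are holomorphic outside $L'$, equal $I$ at $\infty$, and are eventually uniformly bounded on each compact subset of $\Omega$. They satisfy $\overline{B}_1=B_1$ if $\K=\R$. Both $P_t'$ and $B_t^\sharp P'B_t$ solve the linear equation $\dot Z=ZH_t'+(H_t')^\sharp Z$ with the same initial value, so they agree. Montel's theorem gives a subsequence along which $B_1$ and $B_1^{-1}$ converge on $\Omega$, and (c) follows.

\emph{Step 4: proof of (d).} Put $W=\sum_{j<d}X_jV'X_j^*$, formed from the moving eigenpairs of $P_t'$. In the Hermitian case, Proposition \ref{prop:G}(a) shows that the coefficient of $\lam^{d-1}$ in $\dot P_t'$ is
\[
-\tfrac12(A_d'W+W^*A_d')=-\sum_{j=0}^{d-1}X_j(\re V')X_j^*+o(1),
\]
uniformly in $t$, because $A_d'\to I$ and $\|W\|\le d\|V'\|$. In the real symmetric case it is the entrywise real part of this matrix. Since $0\le X_jX_j^*\le I$, it lies between $-(d\delta_++o(1))I$ and $(d\delta_-+o(1))I$. Integrate over $t$ and pass to the limit.
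\end{proof}

\begin{remark}
The theorem may be applied to $P(\omega\lam)$ for any $\omega>0$. The norms are then taken on the circle $|z|=\omega$, and $V$ is replaced by $V/\omega$. For $P=\lam I-A$ with $A$ Hermitian, and with both lists in increasing order, Mirsky's inequality \cite[Chapter IV]{Bhatia} gives $\nrm{\triangle P}_\infty\ge\nrm V$. Part (b) is a converse to that inequality which needs neither normality nor definiteness.
\end{remark}

For small $\delta$ the bound reads $\|\triangle P\|_\infty\le(\kappa_d+o(1))\,\delta\,\|P\|_\infty$. The next result shows that $\kappa_d$ has the right order.

\begin{proposition}\label{prop:sharp}
For real symmetric, complex symmetric or Hermitian polynomials, Theorem \ref{thm:main} fails if $\kappa_d$ is replaced by a number less than $\frac d{4\pi}\log(2d+1)$.
\end{proposition}

\begin{proof}
Take $n=1$ and $P(\lam)=\lam^d-1$, with roots $\lam_j=e^{2\pi\ii j/d}$. For the targets $\lam_j+tv_j$ the only update of degree less than $d$ is
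\[
\triangle P(\lam)=-tP(\lam)\sum_j\frac{v_j}{\lam-\lam_j}+O(t^2).
\]
At $z=e^{\pi\ii/d}$ we have $|P(z)|=2=\|P\|_\infty$. With $w_j=(z-\lam_j)/|z-\lam_j|$,
\[
\sum_j\frac{w_j}{z-\lam_j}=\sum_j\frac1{|z-\lam_j|}\ge\frac d\pi\sum_{j=1}^d\frac1{2j-1}\ge\frac d{2\pi}\log(2d+1).
\]
Let $j'$ be the index of $\overline\lam_j$, and put $v_j^{(1)}=(w_j+\overline w_{j'})/2$ and $v_j^{(2)}=(w_j-\overline w_{j'})/(2\ii)$. Both vectors have entries of modulus at most $1$ and give admissible targets for small $t>0$. As $w=v^{(1)}+\ii v^{(2)}$, one of them makes $|\sum_jv_j/(z-\lam_j)|$ at least half of the last bound.
\end{proof}

\section{Solution of SEEP with a positive definite leading coefficient}

In this section the polynomials are real symmetric or Hermitian, and $A_d>0$.

\subsection{Passive updates of damped systems}

A quadratic $Q(\lam)=\lam^2M+\lam D+K$ with $M,K>0$ and $D\ge0$ describes a passive structure. We show that the nonzero frequencies of its modes can be reassigned freely, and their decay rates increased freely, without leaving this class.

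\begin{theorem}\label{thm:passive}
Let $Q(\lam)=\lam^2M+\lam D+K$ be real symmetric or Hermitian with $M>0$. Let $\mu_1,\dots,\mu_{2n}$ be admissible targets with $\re\mu_j\le\re\lam_j$ for all $j$. Then they are the eigenvalues of a polynomial $\lam^2M+\lam(D+\triangle D)+(K+\triangle K)$ of the same structure, where
\[
0\le\triangle D\le2\max_j\re(\lam_j-\mu_j)\,M.
\]
In particular, only the stiffness changes if the real parts are unchanged. If moreover $D\ge0$, $K>0$ and no $\mu_j$ is zero, then $K+\triangle K>0$.
\end{theorem}

\begin{proof}
We may assume that some $\mu_j\ne\lam_j$. Apply Theorem \ref{thm:main} to $M^{-1/2}QM^{-1/2}$. Since $\delta_+=0$, part (d) gives the bounds on $\triangle D$.

Let $D\ge0$ and $K>0$. For an eigenvector $x$, the equation $x^*Q(\lam_j)x=0$ shows that $\lam_j\ne0$ and $\re\lam_j\le0$. If $0\in[\lam_j,\mu_j]$, then $\mu_j$ is a negative multiple of $\lam_j$. As $\re\mu_j\le\re\lam_j\le0$, both are then purely imaginary and lie on opposite sides of $\R$, which contradicts (A3). So $0\notin L$, and by part (c) the matrix $K+\triangle K$ is congruent to $K$.
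\end{proof}

Decay rates can also be lowered to some extent without removing any damping. For target spectra with no real point the next theorem gives the exact extent. The frequencies do not enter the condition.

\begin{theorem}\label{thm:horn}
Let $M>0$ and $D$ be real symmetric, and let $\beta_1\le\dots\le\beta_n$ be the eigenvalues of $M^{-1}D$. Let $\mu_1,\dots,\mu_n$ have positive imaginary parts, ordered so that the numbers $\alpha_j=-2\re\mu_j$ are nondecreasing. There are real symmetric matrices $\triangle D\ge0$ and $\wt K$ such that $\lam^2M+\lam(D+\triangle D)+\wt K$ has the eigenvalues $\mu_1,\overline\mu_1,\dots,\mu_n,\overline\mu_n$ if and only if
\begin{equation}\label{eq:major}
\alpha_1+\dots+\alpha_k\ge\beta_1+\dots+\beta_k,\qquad k=1,\dots,n.
\end{equation}
In that case $\wt K>0$, and $\triangle D$ can be chosen of rank at most one. One can take $\triangle D=0$ if and only if, in addition, equality holds for $k=n$.
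\end{theorem}

\begin{proof}
We may take $M=I$. A monic Hermitian quadratic without real eigenvalues is positive definite on $\R$. Hence its constant term is positive definite. By the spectral factorization theorem \cite[Chapter 12]{GLR} it equals $(\lam I-S^*)(\lam I-S)$, where the eigenvalues of $S$ are its eigenvalues in the upper half-plane.

If the required polynomial exists, then $D+\triangle D=-(S+S^*)$. In a Schur basis of $S$ this matrix has the diagonal entries $\alpha_j$. The sum of any $k$ diagonal entries of a Hermitian matrix is at least the sum of its $k$ smallest eigenvalues. Since $\triangle D\ge0$, this gives \eqref{eq:major}. If $\triangle D=0$, the trace gives equality for $k=n$.

Conversely, assume \eqref{eq:major}. Let $u$ be a real unit eigenvector of $D$ for $\beta_n$. Adding $\sum_j(\alpha_j-\beta_j)\,uu^T$ to $D$, we may assume equality for $k=n$. Then $\alpha$ is majorized by $\beta$. By Horn's theorem \cite{Horn}, $D$ has the diagonal $\alpha_1,\dots,\alpha_n$ in some real orthonormal basis. In this basis consider
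\[
\lam^2I+\lam D+t^2\diag(1^2,2^2,\dots,n^2),\qquad t\to\infty.
\]
Substitute $\lam=tz$ and divide by $t^2$. First-order perturbation theory at the simple eigenvalues $z=\pm\ii j$ shows that the eigenvalues are $\lam=\pm\ii jt-\alpha_j/2+O(1/t)$.

By Theorem \ref{thm:passive} we can move their imaginary parts to $\pm\im\mu_j$ by changing only the stiffness. We obtain real symmetric $K_t$ such that the eigenvalues of $\lam^2I+\lam D+K_t$ are nonreal and tend to the targets. In particular $K_t>0$. The sum of the squares of these eigenvalues is $\tr D^2-2\tr K_t$, as one sees from the companion matrix. Hence $K_t$ is bounded, and any limit point of $K_t$ serves as $\wt K$.
\end{proof}

\subsection{Low rank updates in closed form}

The update of Theorem \ref{thm:main} need not have low rank. The formula of \cite{GA} does have low rank, and it uses the coefficients only through their products with the known eigenvectors. We now determine what can be achieved from such data in any degree. Here the targets need not satisfy (A2).

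Let $\lam_1,\dots,\lam_p$ be distinct eigenvalues of $P$, forming a set closed under conjugation. Let $X\in\K^{n\times k}$, $k<n$, satisfy $X^*A_dX=I_k$, and suppose that its complex column space contains an eigenvector for each $\lam_j$. The projected polynomial $a(\lam)=X^*P(\lam)X$ is monic. Its $dk$ eigenvalues, the Ritz values, consist of $\lam_1,\dots,\lam_p$ and a further list $\mathcal N$. We assume the following.
\begin{itemize}
\item[(H)] The Ritz values are simple. For $\nu\in\mathcal N$ and an eigenvector $y_\nu$ of $a$ at $\nu$, the residual $g_\nu=P(\nu)Xy_\nu$ is not zero. The targets $\mu_1,\dots,\mu_p$ are distinct, lie outside $\mathcal N$, and form a set closed under conjugation.
\end{itemize}
We normalize the eigenvectors $y_\xi$ of $a$ so that
\begin{equation}\label{eq:normal}
y_{\overline\xi}^*\,a'(\xi)\,y_\xi=s_\xi,
\end{equation}
where $s_\xi=1$ for nonreal $\xi$, and $s_\xi=\pm1$ is the \emph{sign} of a real $\xi$. If $\K=\R$ we also take $y_{\overline\xi}=\overline y_\xi$. The residue of $a^{-1}$ at $\xi$ is then $s_\xi y_\xi y_{\overline\xi}^*$.

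At a real $\xi$, one eigenvalue of the Hermitian matrix $a(t)$ crosses zero with a slope of sign $s_\xi$. So for real $t$ with $\det a(t)\ne0$,
\begin{equation}\label{eq:inertia}
\text{the number of negative eigenvalues of $a(t)$ is }\sum_{\xi\in\R,\ \xi>t}s_\xi.
\end{equation}
The same facts hold for every monic Hermitian polynomial with simple eigenvalues.

Put $\rho(\lam)=\prod_{j\le p}(\lam-\mu_j)/(\lam-\lam_j)$. We call $\triangle P\in\St$ of degree at most $d-1$ a \emph{universal solution} if
\[
\det(P'+\triangle P)=\rho\det P'
\]
for every $P'\in\St$ that has leading coefficient $A_d$ and satisfies $P'X=PX$. A method that keeps $A_d$, sees the other coefficients only through the products $A_jX$, and is always correct must return a universal solution.

\begin{theorem}\label{thm:lowrank}
Let $P$ be real symmetric or Hermitian with $A_d>0$, and assume (H). A universal solution exists if and only if the real targets can be given signs $s_\mu=\pm1$ such that
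\begin{equation}\label{eq:ballot}
0\le h(t)\le k\quad(t\in\R),\qquad h(-\infty)=\begin{cases}0,&d\text{ even},\\k,&d\text{ odd}.\end{cases}
\end{equation}
Here $h(t)$ is the sum of $s_\xi$ over the real targets and the real points of $\mathcal N$ with $\xi>t$. The condition always holds if none of the $\lam_j$ and $\mu_j$ is real.

If \eqref{eq:ballot} holds, there is a monic $k\times k$ polynomial $\wt a$ of degree $d$, with the structure of $P$, whose eigenvalues are the targets and the points of $\mathcal N$, with these signs. For any such $\wt a$, with eigenvectors $\wt y_\xi$ normalized as in \eqref{eq:normal}, put
\[
F(\lam)=A_dX+\sum_{\nu\in\mathcal N}\frac{s_\nu\,g_\nu\,y_{\overline\nu}^*}{\lam-\nu},\qquad
\wt F(\lam)=A_dX+\sum_{\nu\in\mathcal N}\frac{s_\nu\,g_\nu\,\wt y_{\overline\nu}^{\,*}}{\lam-\nu}.
\]
Then
\begin{equation}\label{eq:closed}
\triangle P=\wt F\,\wt a\,\wt F^\sharp-F\,a\,F^\sharp
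\end{equation}
is a universal solution. Its coefficients have rank at most $(d+1)k-p$, which is at most $dp$ if the column space of $X$ is spanned by the $p$ eigenvectors.
\end{theorem}

\begin{proof}
Complete $X$ to a nonsingular matrix $U=[X\ \ X']$ over $\K$.

\emph{Necessity.} Let $\triangle P$ be a universal solution, and write
\[
U^*PU=\begin{bmatrix}a&b^\sharp\\b&c\end{bmatrix},\qquad
U^*(P+\triangle P)U=\begin{bmatrix}\wt a&\wt b^\sharp\\\wt b&\wt c\end{bmatrix}.
\]
Here $\wt a$ is monic. Let $\Sigma=c-ba^{-1}b^\sharp$ and $\wt\Sigma=\wt c-\wt b\,\wt a^{-1}\wt b^\sharp$. We may add any constant Hermitian matrix over $\K$ to $c$ without changing $PX$. Fix a real $t$ that is not an eigenvalue of $a$ or $\wt a$, and add $xI-\Sigma(t)$ with $x\in\R$. This gives
\[
\det\wt a(t)\,\det\big(xI+\wt\Sigma(t)-\Sigma(t)\big)=\rho(t)\det a(t)\,x^{n-k}\qquad(x\in\R).
\]
Hence $\det\wt a=\rho\det a$, and the Hermitian matrix $\wt\Sigma(t)-\Sigma(t)$ is nilpotent. So $\wt\Sigma=\Sigma$, and the eigenvalues of $\wt a$ are the targets and the points of $\mathcal N$, all simple.

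At a real $\nu\in\mathcal N$ the residue of $\Sigma$ is $-s_\nu(b(\nu)y_\nu)(b(\nu)y_\nu)^*$. It is not zero, because $g_\nu\ne0$. Comparison with the residue of $\wt\Sigma$ shows that $\nu$ has the same sign for $\wt a$ as for $a$. Now \eqref{eq:inertia} for $\wt a$ gives \eqref{eq:ballot}. If none of the $\lam_j$ and $\mu_j$ is real, then \eqref{eq:ballot} already follows from \eqref{eq:inertia} for $a$.

\emph{Construction of $\wt a$.} Assume \eqref{eq:ballot}. Among the real targets and the real points of $\mathcal N$, let $u_1>u_2>\cdots$ be those of sign $+1$ and let $w_1>\dots>w_m$ be those of sign $-1$. The bounds on $h$ say that $u_i>w_i$ and $w_i>u_{i+k}$ whenever these points exist. Divide the points into $k$ classes according to the residue of $i$ modulo $k$. In each class the signs alternate, starting with $+1$ on the right.

If $d$ is even, there are $m$ points $u_i$ and $m\le dk/2$, so each class has an even number of points, at most $d$. If $d$ is odd, there are $m+k$ points $u_i$ and $m\le(d-1)k/2$, so each class has an odd number of points, at most $d$. Fill every class up to $d$ points with the nonreal conjugate pairs. The diagonal matrix of the $k$ monic real polynomials with these roots is a suitable $\wt a$.

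\emph{Verification of \eqref{eq:closed}.} Put $W=PX$. The kernel of $a(\lam_j)$ is one-dimensional, so $W(\lam_j)y_{\lam_j}=0$. Also $W(\nu)y_\nu=g_\nu$ for $\nu\in\mathcal N$. Thus $F$ is the partial fraction expansion of $Wa^{-1}$. Since $\wt y_{\overline\nu}^{\,*}\,\wt a(\nu)=0$, the function $\wt W=\wt F\wt a$ is a polynomial. By \eqref{eq:normal} it satisfies $\wt W(\nu)\wt y_\nu=g_\nu$. As $\wt F$ has no pole at $\mu_j$, it also satisfies $\wt W(\mu_j)\wt y_{\mu_j}=0$.

It follows that $FaF^\sharp=Wa^{-1}W^\sharp$ and $\wt F\wt a\wt F^\sharp=\wt W\wt a^{-1}\wt W^\sharp$ have finite poles only in $\mathcal N$. These poles are simple, and both functions have the residue $s_\nu g_\nu g_{\overline\nu}^*$ at $\nu$. At infinity both have the leading term $\lam^dA_dXX^*A_d$. So $\triangle P$ is a polynomial of degree at most $d-1$. It satisfies $\triangle P^\sharp=\triangle P$, and it is real if $\K=\R$. Its columns lie in the span of the $k$ columns of $A_dX$ and the $dk-p$ vectors $g_\nu$, which gives the rank bound.

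Finally, $X^*g_\nu=a(\nu)y_\nu=0$. So $U^*F=(I;f)$ and $U^*\wt F=(I;\wt f)$ for some rational $f$ and $\wt f$. If $P'\in\St$ and $P'X=PX$, then $(P'-FaF^\sharp)X=0$. Hence $U^*(P'-FaF^\sharp)U=\diag(0,\Sigma')$ for some $\Sigma'$. Therefore
\[
U^*(P'+\triangle P)U=\begin{bmatrix}I&0\\\wt f&I\end{bmatrix}\begin{bmatrix}\wt a&0\\0&\Sigma'\end{bmatrix}\begin{bmatrix}I&\wt f^\sharp\\0&I\end{bmatrix},
\]
and $U^*P'U$ has the same form with $a,f$ in place of $\wt a,\wt f$. The ratio of the two determinants is $\det\wt a/\det a=\rho$.
\end{proof}

Matching residues in a Schur complement is the device of the classical converse to Cauchy's interlacing theorem. Here it reduces the SEEP of order $n$ to an inverse eigenvalue problem of order $k$.

\section{Examples}

Both examples are exact and can be checked by expanding a $2\times2$ determinant.

\begin{example}\label{ex:1}
For $0<\tau\le1$ let
\[
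Q(\lam)=\begin{bmatrix}\lam^2-\tau\lam&\lam\\\lam&\lam^2+1\end{bmatrix},\qquad\det Q(\lam)=\lam(\lam^3-\tau\lam^2-\tau).
\]
We move the simple eigenvalue $0$, with eigenvector $e_1$, to a real point $\mu$. The formula of \cite[Theorem 3.6]{GA} gives $\triangle M=\frac{\mu}{\tau-\mu}e_1e_1^T$. It is undefined for $\mu=\tau$. For $\mu=2\tau$ it gives the mass matrix $\diag(-1,1)$, however small $\tau$ is.

Theorem \ref{thm:main} guarantees an update with $\triangle M=0$ whose size is $O(|\mu|)$ as $\mu\to0$, uniformly in $\tau$. One update of this size is obtained by setting $\sinh2\varphi=\mu$ and
\[
Q_\triangle(\lam)=\begin{bmatrix}(\lam-\mu)(\lam-\tau)+\sinh^2\varphi&\lam\cosh\varphi-\sinh\varphi\\\lam\cosh\varphi-\sinh\varphi&\lam^2+1\end{bmatrix}.
\]
Its determinant is $(\lam-\mu)(\lam^3-\tau\lam^2-\tau)$.
\end{example}

\begin{example}
Let $q(\lam)=(\lam+1)(\lam-4)$, let $c$ be an unknown real monic cubic, and let
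\[
P(\lam)=\begin{bmatrix}\lam q(\lam)&10\lam\\10\lam&c(\lam)\end{bmatrix}.
\]
We move the eigenvalue $0$, using $X=e_1$. Here $\mathcal N=\{-1,4\}$ and both signs are $+1$. By Theorem \ref{thm:lowrank}, a real target $\mu\notin\mathcal N$ admits a universal solution exactly when $-1<\mu<4$. For $\mu=3$, formula \eqref{eq:closed} gives
\[
P_\triangle(\lam)=\begin{bmatrix}(\lam-3)q(\lam)&(\lam-3)(3\lam+8)\\(\lam-3)(3\lam+8)&c(\lam)+9\lam+48\end{bmatrix}.
\]
Indeed, $\det P=\lam(qc-100\lam)$ and $\det P_\triangle=(\lam-3)(qc-100\lam)$ for every $c$. The target $\mu=5$ is attainable by Theorem \ref{thm:main}, but only by an update that depends on $c$.
\end{example}

\noindent{\bf Conclusion.} Once eigenvectors are allowed to move, the SEEP is solvable in every degree for all six structures and all admissible targets. The relative size of the update is bounded in terms of the displacements and the degree alone. For symmetric damped systems the same construction preserves passivity when no decay rate is lowered and no target is zero, and it leads to an exact majorization criterion for spectra without real points. With a positive definite leading coefficient and under (H), an inertia count decides when the known eigenvectors suffice for a low rank update. The norm bound does not cover targets that take eigenvalues off a mirror line.

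\end{document}
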